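\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bb}{\bar{b}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Purity of generalized random Bures states\\ by the method of images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and rigorous proof of the large $N$ logarithmic asymptotics found by Borot and Nadal for the density of the purity of generalized random Bures states. The parameter $n\in\,]0,2[$ is fixed, and $n=1$ is the Bures measure. We obtain the three regimes, their rate functions, and the exponent and amplitude of the first phase transition. The main remark is that the low purity solution, originally built from elliptic functions, is the sum of the translates of one trigonometric function. Its positivity and stability follow from the minimum principle, and the first transition is governed by the two nearest translates. The estimates which justify the Coulomb gas method also describe the window of the second transition, where they correct the position of the jump.
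\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{How pure is a random state?}

A mixed state of a quantum system of dimension $N$ is a nonnegative Hermitian matrix of trace one. Its purity $\Sigma_2=\sum_i\lambda_i^2$, where the $\lambda_i$ are the eigenvalues, ranges from $1/N$ for the completely mixed state to $1$ for a projector. To speak of typical and atypical purities one needs a measure on states, and the usual candidates are the volumes of the Hilbert-Schmidt and Bures metrics \cite{Hall}. Following Borot and Nadal \cite{BN}, we consider the family of laws
\begin{equation}\label{eq:law}
\boxed{\mathcal{P}_{B,n}(\lambda_1,\ldots,\lambda_N)\propto\delta\Big(\sum_i\lambda_i-1\Big)\,
\frac{\prod_{j<k}(\lambda_j-\lambda_k)^2}{\prod_{j,k}(\lambda_j+\lambda_k)^{n/2}},\qquad \lambda_i>0}
\end{equation}
for $n\in\,]0,2[$. The Bures measure is $n=1$, and the Hilbert-Schmidt measure is the limiting case $n=0$.

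For Hilbert-Schmidt states, the phase transitions of the purity were studied by Facchi et al.\ \cite{Facchi} and by Nadal, Majumdar and Vergassola \cite{NMV}. For Bures states, the mean and the higher moments were obtained in \cite{SZ,OSZ}. The large deviations were computed in \cite{BN} for the whole family \eqref{eq:law}, by a saddle point argument at the level of rigour of theoretical physics. There are three regimes: the spectrum stays away from $0$ ({\bf I}), it touches $0$ ({\bf II}), or one eigenvalue leaves the others ({\bf III}). Our purpose is to prove this result by a shorter route.

\subsection{The $O(n)$ model and the method of images}

The saddle point equation for \eqref{eq:law} is that of Kostov's $O(n)$ matrix model \cite{Kostov}. For a support $[0,b]$ it has trigonometric solutions \cite{Bueckner,EZJ}. For a support $[a,b]$ with $a>0$ it is solved with theta functions \cite{EK,BE}. Most of the work in \cite{BN} goes into this second case: one builds a basis of pseudo-elliptic solutions, solves four equations for the parameters, computes the energy from a residue formula and a regularized integral, and expands all these objects to high order in two limits.

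We need none of these steps. At the border between regimes {\bf I} and {\bf II}, the density is proportional to $\sinh(\nu\eta)/\cosh\eta$ at a point proportional to $1/\cosh\eta$, where $n=2\cos\pi\nu$. We show that the whole of regime {\bf I} is obtained by making these two expressions periodic:
\begin{equation}\label{eq:images}
\boxed{x\propto\sum_{j\in\mathbb{Z}}\frac{1}{\cosh(\eta+jL)},\qquad
\rho(x)\propto\sum_{j\in\mathbb{Z}}\frac{\sinh\nu(\eta+jL)}{\cosh(\eta+jL)},\qquad 0<\eta<\frac{L}{2}}
\end{equation}
The saddle point equation holds term by term and no endpoint condition is left to solve. The transition is read from the terms $j=\pm1$.

Several ingredients are borrowed. Series like \eqref{eq:images} are the classical expansions of a theta quotient with one pole, which is the building block of the solutions in \cite{BBG} and also occurs in \cite{BN}. Integrating a Lagrange multiplier instead of computing the energy is the shortcut of \cite{CFV,GT}. Our finite $N$ estimates adapt standard log-gas arguments: Fourier positivity and quantile configurations \cite{BAG}, and the expansion of a regularized energy around equilibrium \cite{Serfaty}. The one-eigenvalue mechanism of regime {\bf III} is that of \cite{NMV,BN}, and it was proved for moments of $\beta$-ensembles by Augeri \cite{Augeri}. The crossover function of Theorem~\ref{th:window} is known for sums of independent variables with stretched exponential tails, a subject which goes back to Nagaev, see \cite{BKLP}. No result of \cite{BN} is used in the proofs.

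\subsection{Outline}

The results are stated in section~\ref{sec:results}. Section~\ref{sec:gas} contains the tools common to all regimes. We then treat regime {\bf II} in section~\ref{sec:II}, regime {\bf III} in section~\ref{sec:III} and regime {\bf I} in section~\ref{sec:I}. The Appendix, which is not needed for the theorems, translates our formulas into the language of \cite{BN}.

\section{Statistical properties of generalized Bures states}
\label{sec:results}

\subsection{Notations}

We fix $n\in\,]0,2[$ and define $\nu\in\,]0,\frac12[$ by $n=2\cos\pi\nu$. We set
\begin{equation}
\mu=1-\nu,\qquad \kappa=1-\frac n2,\qquad C=\cos\frac{\pi\nu}{2},\qquad S=\sin\frac{\pi\nu}{2}
\end{equation}
so that $2+n=4C^2$ and $2-n=4S^2$. The two special values of the rescaled purity $s=N\Sigma_2$ are
\begin{equation}
s_1=\frac34\,\frac{2+n}{2-n}\,\frac{\nu^2(4-\nu^2)}{(1-\nu^2)^2},\qquad
\bs=\frac23\,\frac{2+n}{2-n}\,\frac{1-\mu^2}{\mu^2}
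\end{equation}
For $n=1$ we have $\mu=\frac23$, $s_1=\frac{315}{256}$ and $\bs=\frac52$. We denote by $p_N(s)$ the probability density of $N\Sigma_2$, defined at each $s$ by integration over the level set.

\subsection{Results: distribution of the purity}

\begin{theorem}\label{th:main}
For fixed $s>1$ and $N\to\infty$,
\begin{equation}
\boxed{-\ln p_N(s)=\left\{\begin{array}{ll}
N^2\,\Phi_I(s)+o(N^2) & \text{for }1<s<s_1\\[1mm]
N^2\,\Phi_{II}(s)+o(N^2) & \text{for }s_1\leq s\leq\bs\\[1mm]
N^{3/2}\,\Phi_{III}(s)+o(N^{3/2}) & \text{for }s>\bs
\end{array}\right.}
\end{equation}
with the rate functions given in Eqns~\eqref{eq:PhiII}, \eqref{eq:PhiIII} and \eqref{eq:PhiI}.
\end{theorem}

\subsubsection{Regime {\bf II}}

For $0<s<\frac98\bs$, let
\begin{equation}\label{eq:PhiII}
\boxed{\Phi_{II}(s)=\kappa\Big(\frac{3}{4r^2}-\frac{5}{2r}-\ln r+\frac74\Big),\qquad
r=\frac32\Big(1-\sqrt{1-\frac{8s}{9\bs}}\Big)}
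\end{equation}
The optimal density, given in Eqn~\eqref{eq:rhoII}, lives on $[0,b]$ with $b=r\bb$ and $\bb=2C/(\mu S)$. Near its minimum, $\Phi_{II}(s)\sim\kappa\,(s/\bs-1)^2$.

\subsubsection{Regime {\bf III}}

Here
\begin{equation}\label{eq:PhiIII}
\boxed{\Phi_{III}(s)=\kappa\sqrt{s-\bs}}
\end{equation}
The passage from {\bf II} to {\bf III} takes place in a window of width $N^{-1/3}$.

\begin{theorem}\label{th:window}
Let $s=\bs+y\,\bs^{4/3}N^{-1/3}$ with $y>0$ fixed. As $N\to\infty$,
\begin{equation}
-\ln p_N(s)\sim\kappa\,\bs^{2/3}N^{4/3}\,\Psi(y),\qquad \Psi(y)=\min_{v\geq0}\big[(y-v)^2+\sqrt v\,\big]
\end{equation}
We have $\Psi(y)=y^2$ if and only if $y\leq y_c=3\cdot2^{-5/3}$. At $y_c$ the slope of $\Psi$ drops from $2y_c$ to $2y_c/3$, so the transition is of first order.
\end{theorem}

In \cite{BN} the border between the two regimes is the point $s_2$ at which $N^2\Phi_{II}=N^{3/2}\Phi_{III}$. In the window this equation reads $y^2=\sqrt y$, which gives their value $s_2=\bs+\bs^{4/3}N^{-1/3}+\cdots$. Since $s_2\to\bs$, Theorem~\ref{th:main} is their statement for fixed $s$. Inside the window, Theorem~\ref{th:window} corrects it: the jump is at $y_c\simeq0.945$ rather than at $1$, because the bulk and the detached eigenvalue share the excess of purity. The variance which \cite{BN} infers from the curvature of $\Phi_{II}$ concerns a finer scale, and we do not discuss it.

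\subsubsection{Regime {\bf I}}

This regime is parametrized by the period $L>0$ of Eqn~\eqref{eq:images}. Let $A(\eta)=\frac{\cosh\nu\eta-1}{\sinh\eta}$ and $B(\eta)=\frac{\sinh\nu\eta}{\sinh\eta}$, which are analytic on $\mathbb{R}$, and set
\begin{equation}\label{eq:deltas}
\begin{aligned}
\delta_2&=\sum_{j\in\mathbb{Z}}A'(jL),&\qquad \delta_3&=-\frac12\sum_{j\in\mathbb{Z}}B''(jL),\\
\delta_4&=z_1\delta_2-\frac16\sum_{j\in\mathbb{Z}}A'''(jL),& z_1&=\frac16+2\sum_{j\geq1}\frac{\cosh jL}{\sinh^2jL}
\end{aligned}
\end{equation}
\begin{equation}\label{eq:paramI}
s=\frac{2+n}{2-n}\,\frac{\delta_2\delta_4}{\delta_3^2},\qquad t_2=\frac{(2-n)^2}{2+n}\,\frac{\delta_3^2}{\delta_2^3}
\end{equation}
By the next theorem, $t_2$ may be viewed as a function of $s\in\,]1,s_1[$. The rate function is
\begin{equation}\label{eq:PhiI}
\boxed{\Phi_I(s)=\Phi_{II}(s_1)+\frac12\int_s^{s_1}t_2(u)\,\dd u}
\end{equation}

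\begin{theorem}\label{th:I}
The map $L\mapsto s$ is an increasing homeomorphism from $]0,\infty[$ onto $]1,s_1[$. As $s\to1^+$, $\Phi_I(s)=-\frac12\ln(s-1)+O(1)$. As $s\to s_1^-$,
\begin{equation}\label{eq:transition}
\boxed{\Phi_I(s)-\Phi_{II}(s)\sim\frac{32(2-n)\mu^2}{\nu^5(1+\mu)}\Big(\frac{s_1-s}{\Lambda\,s_1}\Big)^{1+1/\mu},\quad
\Lambda=\frac{4\mu(2-\nu)}{\nu^2(1+\nu)(2+\nu)}}
\end{equation}
The rate function is of class $\mathcal{C}^2$ at $s_1$, and its third derivative diverges on the left.
\end{theorem}

For $n=1$, the right hand side of Eqn~\eqref{eq:transition} is $\frac{16777216\sqrt2}{11390625}(s_1-s)^{5/2}$, as in \cite{BN}.

\section{Coulomb gas method}
\label{sec:gas}

\subsection{Coulomb gas and equilibrium densities}

Put $x_i=N\lambda_i$, $M_k(x)=\frac1N\sum_ix_i^k$, and
\begin{equation}
K(x,y)=-\ln|x-y|+\frac n2\ln(x+y),\qquad H(x)=\sum_{j\neq k}K(x_j,x_k)
\end{equation}
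The weight $\omega(x)=e^{-H(x)}\prod_ix_i^{-n/2}$ is homogeneous of degree $\kappa N^2-N$. We have $p_N(s)=Z_N(s)/Z_N$, where
\begin{equation}
Z_N(s)=\int_{\mathbb{R}_+^N}\omega\,\delta(M_1-1)\,\delta(M_2-s)\,\dd x,\qquad Z_N=\int_{\mathbb{R}_+^N}\omega\,\delta(M_1-1)\,\dd x
\end{equation}

By a \emph{density} we mean a probability density with mean $1$, supported in some $[0,b]$, and belonging to $L^p$ for some $p>1$. Its energy is $E[\rho]=\iint K(x,y)\rho(x)\rho(y)\,\dd x\,\dd y$. We call $\rho$ an \emph{equilibrium} if there are numbers $t_0,t_1,t_2$ such that the continuous function
\begin{equation}
U(x)=V(x)+2\int K(x,y)\rho(y)\,\dd y,\qquad V(x)=t_0+t_1x+t_2\frac{x^2}{2}
\end{equation}
vanishes on the support of $\rho$. The equilibrium is \emph{stable} if $U\geq0$ on $\mathbb{R}_+$.

Let $E_\epsilon$ be the energy associated with $K_\epsilon(x,y)=-\ln|x-y+i\epsilon|+\frac n2\ln|x+y+i\epsilon|$. Since $n<2$ and $|x-y|\leq x+y$,
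\begin{equation}\label{eq:Keps}
0\leq K-K_\epsilon\leq\frac12\ln\Big(1+\frac{\epsilon^2}{(x-y)^2}\Big)
\end{equation}
Let $\varphi$ be a compactly supported real measure of mass zero, with Fourier transform $\widehat\varphi$. The formula $\ln|1+ix/\epsilon|=\int_0^\infty e^{-\epsilon\xi}(1-\cos\xi x)\,\dd\xi/\xi$ gives
\begin{equation}\label{eq:pos}
E_\epsilon[\varphi]=\int_0^\infty e^{-\epsilon\xi}\Big(|\widehat\varphi|^2-\frac n2\,\Re(\widehat\varphi^{\,2})\Big)\frac{\dd\xi}{\xi}
\geq\kappa\int_0^\infty e^{-\epsilon\xi}\,|\widehat\varphi|^2\,\frac{\dd\xi}{\xi}
\end{equation}
Letting $\epsilon\to0$, we see that $E[\rho'-\rho]>0$ for any two distinct densities.

If $\rho$ is an equilibrium with second moment $u$ and $\rho'$ is a density with second moment $s$, expanding the quadratic form gives
\begin{equation}\label{eq:split}
E[\rho']=E[\rho]-\frac{t_2}{2}(s-u)+\int U\rho'+E[\rho'-\rho]
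\end{equation}
This has two consequences. First, a stable equilibrium is the only minimizer of $E$ among the densities with the same second moment. Second, consider equilibria $\rho_s$ indexed by their second moment in an interval. Assume that $t_2(s)$ is continuous and that each $U_s$ is nonnegative on all their supports. Using Eqn~\eqref{eq:split} in both directions, $E[\rho_s]-E[\rho_u]$ lies between $-\frac12t_2(u)(s-u)$ and $-\frac12t_2(s)(s-u)$. Hence
\begin{equation}\label{eq:shortcut}
\boxed{\frac{\dd}{\dd s}E[\rho_s]=-\frac{t_2(s)}{2}}
\end{equation}

\subsection{Justification of the saddle point}

In the next two lemmas, the error terms depend only on $n$, on $p$, and on upper bounds for $\|\rho\|_p$, $b$ and $s$.

\begin{lemma}\label{lem:upper}
Let $\rho$ be an equilibrium with second moment $u$. If $M_1(x)=1$, then
\begin{equation}\label{eq:H}
H(x)\geq N^2\Big(E[\rho]-\frac{t_2}{2}\big(M_2(x)-u\big)\Big)+N\sum_iU(x_i)-O(N\ln N)
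\end{equation}
Moreover, $\ln Z_N(s)$ and $\ln Z_N$ are at most $-\inf H+O(N\ln N)$, the infimum being taken over the corresponding constraint set.
\end{lemma}

\begin{proof}
Let $\varphi=\frac1N\sum_i\delta_{x_i}$, and $\epsilon=N^{-p/(p-1)}$. By Eqn~\eqref{eq:Keps} and H\"older's inequality, $\int(K-K_\epsilon)(x,y)\rho(y)\,\dd y=O(1/N)$ uniformly in $x$. Thus the inequality $E_\epsilon[\varphi-\rho]\geq0$ yields
\[
\begin{aligned}
E_\epsilon[\varphi]&\geq2\iint K\,\dd\varphi\,\rho-E[\rho]-O(1/N)\\
&=E[\rho]-\frac{t_2}{2}(M_2-u)+\int U\,\dd\varphi-O(1/N)
\end{aligned}
\]
Since $H\geq N^2E_\epsilon[\varphi]-\sum_iK_\epsilon(x_i,x_i)$ and $x_i\leq N$, this proves Eqn~\eqref{eq:H}.

It remains to bound the integral of $\prod_ix_i^{-n/2}$ over the constraint sets by $e^{O(N\ln N)}$. If $M_1=1$ and $M_2=s$, all coordinates are at most $\sqrt{Ns}$, so for large $N$ three of them exceed $\frac12$. There are fewer than $N^3$ choices for these three. We integrate them first, using
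\[
\int_{\mathbb{R}^3}\delta(x_1+x_2+x_3-c_1)\,\delta(x_1^2+x_2^2+x_3^2-c_2)\,\dd x\leq\frac{\pi}{\sqrt3}
\]
Each remaining coordinate contributes at most $\int_0^Nx^{-n/2}\dd x=N^\kappa/\kappa$. For $Z_N$, we integrate first one coordinate which is at least $1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\rho$ be a density with second moment $u$. Then $\ln Z_N\geq-N^2E[\rho]-O(N\ln N)$. If $s$ is bounded and $N(s-u)\to+\infty$, then
\begin{equation}\label{eq:lower}
\ln Z_N(s)\geq-N^2E[\rho]-\kappa N^{3/2}\sqrt{s-u}-O(N\ln N)
\end{equation}
\end{lemma}

\begin{proof}
Let $m=N$ or $N-1$. Cut $[0,b]$ into consecutive intervals $I_1,\ldots,I_m$ of mass $1/m$, and put $Q=\prod_iI_i$ and $\rho_i=m\rho\,\mathbf{1}_{I_i}$. On $Q$ we have $\sum_ix_i=N+O(1)$ and $\sum_ix_i^2=Nu+O(1)$, since the oscillations of $x^k$ on the $I_i$ add up to $b^k$. Let $\omega_m$ be the weight of $m$ charges. Jensen's inequality for the product law $\prod_i\rho_i$ gives
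\[
\begin{aligned}
\ln\int_Q\omega_m&\geq-m^2E[\rho]+\sum_iE[\rho_i]-m\int\rho\,\ln\big(m\rho\,x^{n/2}\big)\,\dd x\\
&\geq-N^2E[\rho]-O(N\ln N)
\end{aligned}
\]
because $K\geq-\kappa\ln b$ on $[0,b]^2$. Next we remove the trace constraint by homogeneity:
\[
Z_N(s)=\frac{1}{\ln4}\int_{\frac12\leq M_1\leq2}\omega\;M_1^{-\kappa N^2}\,\delta\Big(\frac{M_2}{M_1^2}-s\Big)\,\dd x
\]
The same formula without the delta function holds for $Z_N$. Restricting it to $Q$ with $m=N$ proves the first claim.

For $Z_N(s)$, take $m=N-1$ and $(x_1,\ldots,x_{N-1})\in Q$. When $x_N=O(\sqrt N)$, the equation $M_2=sM_1^2$ reads $x_N^2-2sx_N=N(s-u)+O(1)$. It has a root $x_N=\sqrt{N(s-u)}+O(1)$, which tends to infinity. At this root, for large $N$, we have $\omega\geq\omega_{N-1}$ and $0<\partial_{x_N}(M_2/M_1^2)\leq1$, while $\ln M_1\leq\sqrt{(s-u)/N}+O(1/N)$. Integration over $Q$ gives Eqn~\eqref{eq:lower}.
\end{proof}

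In particular, if $\rho_s$ is a stable equilibrium with second moment $s$,
\begin{equation}\label{eq:saddle}
\boxed{\ln Z_N(s)=-N^2E[\rho_s]+o(N^2)}
\end{equation}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, apply Lemma~\ref{lem:lower} to $(1-\epsilon)\rho_s+\epsilon\rho'$, where $\rho'$ is any density with a smaller second moment, and let $\epsilon\to0$ after $N\to\infty$. If moreover $t_2=0$, the two lemmas give
\begin{equation}\label{eq:norm}
\ln Z_N=-N^2E[\rho_s]+O(N\ln N)
\end{equation}

\subsection{Resolvent}
\label{sec:resolvent}

We now construct equilibria. Consider the linear relations
\begin{equation}\label{eq:func}
\Omega(\pi+\theta)=\Omega(\pi-\theta),\qquad\Omega(\theta)+\Omega(-\theta)+n\,\Omega(\pi-\theta)=0
\end{equation}
and define $Y$ by $\Omega(\theta)-\Omega(-\theta)=2\sin(\pi\nu)\,Y(\theta)$. Since $n=2\cos\pi\nu=-2\cos\pi\mu$, the addition formula provides two solutions:
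\begin{equation}
\begin{aligned}
f(\theta)&=\frac{\cos\nu(\pi-\theta)}{\cos\theta}&&\text{with }Y=\frac{\sin\nu\theta}{\cos\theta},\\
g(\theta)&=\cos\mu(\pi-\theta)&&\text{with }Y=\sin\mu\theta
\end{aligned}
\end{equation}
The relations \eqref{eq:func} survive summation over translates by $iL\mathbb{Z}$. We use the following two pairs, where $\alpha,\beta$ are real, and we set $\alpha=1$ for the second pair and $L=\infty$ for the first:
\begin{equation}
\boxed{\begin{aligned}
\text{\bf II}:&\quad z=\frac{1}{\cos\theta},&\quad\Omega&=\alpha f+\beta g\\
\text{\bf I}:&\quad z=\sum_{j\in\mathbb{Z}}\frac{1}{\cos(\theta+ijL)},&\quad\Omega&=\sum_{j\in\mathbb{Z}}f(\theta+ijL)
\end{aligned}}
\end{equation}
In both cases, $z$ maps the strip $0<\Re\theta<\pi$ (modulo $iL$) conformally onto the sphere cut along $\pm[a,b]$, and $z(\pi-\theta)=-z(\theta)$. The points $\theta=\pm i\eta$, with $0<\eta<L/2$, go to the upper and lower sides of $]a,b[$, and $\pi/2$ goes to $\infty$. In case {\bf II} this is elementary, with $[a,b]=[0,1]$. Case {\bf I} is checked in section~\ref{sec:I}. Define $\gamma$ and the $m_k$ by the expansion at infinity
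\begin{equation}\label{eq:expansion}
\Omega=\alpha C\,z+\gamma-\frac{m_0}{z}-\frac{m_1}{z^2}-\frac{m_2}{z^3}+\cdots
\end{equation}

\begin{lemma}\label{lem:recipe}
Define $\varrho$ on $]a,b[$ by $\varrho(z(i\eta))=\frac{\sin\pi\nu}{i\pi}\,Y(i\eta)$, $0<\eta<L/2$. Assume $\varrho\geq0$ and $\varrho\neq0$. In the variable $x=zm_0/m_1$, the measure $\varrho\,\dd z/m_0$ is an equilibrium, with
\begin{equation}\label{eq:recipe}
s=\frac{m_0m_2}{m_1^2},\qquad t_1=(2+n)\,\gamma\,\frac{m_1}{m_0^2},\qquad t_2=(2-n)\,\alpha C\,\frac{m_1^2}{m_0^3}
\end{equation}
At the points $x>0$ outside the support, $U'$ has the sign of $Y(\theta)$.
\end{lemma}

\begin{proof}
The function $W(z)=\alpha Cz+\gamma-\Omega$ is holomorphic off $\pm[a,b]$ and vanishes at infinity. By the first relation in Eqn~\eqref{eq:func}, it has no jump across $]-b,-a[$. It is bounded, except in case {\bf II} where it is $O(|z|^{-\mu})$ at $0$. Cauchy's formula thus gives $W(z)=\int\varrho(z')\,\dd z'/(z-z')$. So $\varrho$ has moments $m_k$, and it lies in $L^p$ for $p<1/\mu$.

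Take $V'(z)=(2-n)\alpha Cz+(2+n)\gamma$. The potential $U$ built from $V$ and $\varrho$ satisfies, for $z>0$ different from $a$ and $b$,
\[
U'(z)=V'(z)-W(z+i0)-W(z-i0)-nW(-z)
\]
On $]a,b[$ this is $\Omega(i\eta)+\Omega(-i\eta)+n\Omega(\pi-i\eta)=0$. Elsewhere it is $2\Omega(\theta)+n\Omega(\pi-\theta)=2\sin(\pi\nu)Y(\theta)$. It remains to rescale mass and length, and to choose $t_0$.
\end{proof}

\section{Regime {\bf II}}
\label{sec:II}

\subsection{Optimal density}

With $w=\frac\pi2-\theta$ we have $z=1/\sin w$ and
\[
f=z\,(C\cos\nu w-S\sin\nu w),\qquad g=S\cos\mu w-C\sin\mu w
\]
Expanding in powers of $\sin w$, we find $\gamma=S(\beta-\alpha\nu)$ and $(m_0,m_1,m_2)=\alpha m^f+\beta m^g$, where
\begin{equation}\label{eq:mfmg}
\begin{aligned}
m^f&=\Big(\frac{C\nu^2}{2},\ \frac{S\nu(1-\nu^2)}{6},\ \frac{C\nu^2(4-\nu^2)}{24}\Big),\\
m^g&=\Big(C\mu,\ \frac{S\mu^2}{2},\ \frac{C\mu(1-\mu^2)}{6}\Big)
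\end{aligned}
\end{equation}
The two linear equations $m_0=1$ and $m_1=1/b$, with $b=r\bb$, give
\begin{equation}
\alpha=\frac{6\,(1-r)}{C(1-\mu^2)\,r},\qquad\beta=\frac{2(1+\nu)(r-r_1)}{C\mu(2-\nu)\,r},\qquad r_1=\frac{3\nu}{2(1+\nu)}
\end{equation}
Then $m_2=(1-\mu^2)(3-r)/(12r)$, and Eqn~\eqref{eq:recipe} becomes
\begin{equation}\label{eq:paramII}
s=\bs\,\frac{r(3-r)}{2},\qquad t_2=\frac{2\kappa\,(1-r)}{\bs\,r^3}
\end{equation}
The density is
\begin{equation}\label{eq:rhoII}
\boxed{\rho_s(x)=\frac{\sin\pi\nu}{\pi b}\Big(\alpha\,\frac{\sinh\nu\eta}{\cosh\eta}+\beta\sinh\mu\eta\Big),\qquad\cosh\eta=\frac bx}
\end{equation}
The points $x>b$ correspond to $0<\theta<\frac\pi2$, where $Y=\alpha\frac xb\sin\nu\theta+\beta\sin\mu\theta$.

For $r_1\leq r\leq1$, that is for $s_1\leq s\leq\bs$, both $\alpha$ and $\beta$ are nonnegative. Hence $\rho_s\geq0$ and $Y\geq0$, and $\rho_s$ is a stable equilibrium. At $s=\bs$ we have $\alpha=0$, $t_2=0$ and $t_1=\kappa$.

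For $r$ slightly above $1$, $\alpha$ is small and negative. Since $\nu<\mu$, we still have $\rho_s\geq0$, and $Y\geq0$ as long as $x\leq b\beta/|\alpha|$. Consequently:
\begin{itemize}
\item[$(*)$] For every $R>\bb$ there is a closed interval $J$ centered at $\bs$ such that, for $u\in J$, $\rho_u$ is an equilibrium supported in $[0,R]$ and $U_u\geq0$ on $[0,R]$.
\end{itemize}

\subsection{Minimal energy}

Eqn~\eqref{eq:shortcut} applies on $[s_1,\bs]$ and on $J$. With Eqn~\eqref{eq:paramII}, it reads
\[
\frac{\dd}{\dd r}E[\rho_s]=-\frac{\kappa\,(1-r)(3-2r)}{2r^3}
\]
Integrating from $r=1$, we get $E[\rho_s]-E[\rho_{\bs}]=\Phi_{II}(s)$ on both intervals. Eqn~\eqref{eq:saddle}, together with Eqn~\eqref{eq:norm} at $\bs$, proves the second line of Theorem~\ref{th:main}.

\section{Regime {\bf III}}
\label{sec:III}

\subsection{Cost of the large eigenvalues}

By Lemma~\ref{lem:lower} and Eqn~\eqref{eq:norm}, for $u\in J$ and $N(s-u)\to\infty$,
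\begin{equation}\label{eq:IIIa}
-\ln p_N(s)\leq G_N(u)+O(N\ln N),\qquad G_N(u)=N^2\Phi_{II}(u)+\kappa N^{3/2}\sqrt{s-u}
\end{equation}
Let us show that no configuration does better. Fix $\epsilon\in\,]0,1[$. For $x>b$ we have $U_u(x)\geq V(x)-2\kappa\ln x$. As $u\to\bs$, $t_1$ tends to $\kappa$, and $t_0=2\kappa\int\rho_u\ln x\,\dd x$ (from $U_u(0)=0$) stays bounded. We can therefore choose $R$, and then $J$ as in $(*)$, so that
\[
U_u(x)\geq(1-\epsilon)\kappa\,x-\Phi_{II}'(u)\,x^2\qquad\text{for }x>R,\ u\in J
\]
where we used $t_2=-2\Phi_{II}'$. Take a configuration with $M_1=1$ and $M_2=s$, and let $D=\frac1N\sum_{x_i>R}x_i^2$. Then $\sum_{x_i>R}x_i\geq\sqrt{ND}$, and Eqn~\eqref{eq:H} gives, for every $u\in J$,
\[
\begin{aligned}
H-N^2E[\rho_{\bs}]\geq\ &N^2\big[\Phi_{II}(u)+\Phi_{II}'(u)\,(s-D-u)\big]\\
&+(1-\epsilon)\kappa N^{3/2}\sqrt D-O(N\ln N)
\end{aligned}
\]
We choose for $u$ the point of $J$ closest to $s-D$. The term in $\Phi_{II}'$ is then nonnegative, because $\Phi_{II}'(u)$ has the sign of $u-\bs$. Either $D=s-u$, or $u$ is an endpoint of $J$ and the right hand side is at least of order $N^2$. For bounded $s\geq\bs$ we have $G_N(\bs)=O(N^{3/2})$, so the second case is irrelevant, and Lemma~\ref{lem:upper} yields
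\begin{equation}\label{eq:IIIb}
\boxed{-\ln p_N(s)\geq(1-\epsilon)\min_{u\in J,\ u\leq s}G_N(u)-O(N\ln N)}
\end{equation}

For fixed $s>\bs$, the minimizer tends to $\bs$, so the minimum is equivalent to $\kappa N^{3/2}\sqrt{s-\bs}$. Eqn~\eqref{eq:IIIa} at $u=\bs$ gives the opposite bound. Letting $\epsilon\to0$ proves the third line of Theorem~\ref{th:main}.

\subsection{Transition {\bf II}-{\bf III}}

Let $s=\bs+y\,\bs^{4/3}N^{-1/3}$, and write $u=s-v\,\bs^{4/3}N^{-1/3}$. Since $\Phi_{II}(u)\sim\kappa(u/\bs-1)^2$, we have, uniformly for bounded $v\geq0$,
\[
G_N(u)=\kappa\,\bs^{2/3}N^{4/3}\big[(y-v)^2+\sqrt v+o(1)\big]
\]
The minimizer in Eqn~\eqref{eq:IIIb} has bounded $v$, because $G_N(s)=O(N^{4/3})$. Eqn~\eqref{eq:IIIa} applies for each fixed $v>0$. As $N\ln N=o(N^{4/3})$, the asymptotics of Theorem~\ref{th:window} follow.

Finally, $\Psi(y)=y^2$ means that $2y\leq v+v^{-1/2}$ for all $v>0$. The right hand side is minimal at $v_c=2^{-2/3}$, where it equals $2y_c$. At $y_c$ the minimizers in $\Psi$ are exactly $0$ and $v_c$, so the one-sided slopes are $2y_c$ and $2(y_c-v_c)=2y_c/3$. This proves Theorem~\ref{th:window}.

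\section{Regime {\bf I}}
\label{sec:I}

\subsection{Optimal density}

\subsubsection{The conformal map}

The function $z(\theta)=\sum_j1/\cos(\theta+ijL)$ is even, has periods $2\pi$ and $iL$, and has two simple poles $\pm\frac\pi2$ per cell. It thus takes every value twice, at $\theta$ and $-\theta$, and it is injective on the strip $0<\Re\theta<\pi$ modulo $iL$. Along the broken line
\[
\tfrac\pi2\ \longrightarrow\ 0\ \longrightarrow\ \tfrac{iL}{2}\ \longrightarrow\ \tfrac\pi2+\tfrac{iL}{2}
\]
it is real and injective. It starts at $+\infty$, and it ends at $0$ because $z(\pi-\theta)=-z(\theta)$. So it decreases, and the three segments are mapped to $z>b$, $a<z<b$ and $0<z<a$, where $b=z(0)$ and $a=z(iL/2)$. This gives the properties announced in section~\ref{sec:resolvent}.

\subsubsection{Positivity and stability}

Consider
\[
Y(\theta)=\sum_{j\in\mathbb{Z}}\frac{\sin\nu(\theta+ijL)}{\cos(\theta+ijL)}
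\]
in the rectangle $|\Re\theta|<\frac\pi2$, $0<\Im\theta<\frac L2$. It is real on the horizontal sides. On the vertical sides,
\[
\Im Y\big(\pm\tfrac\pi2+i\eta\big)=S\sum_{j\geq0}\big[h(\eta+jL)-h(L-\eta+jL)\big]>0
\]
because $h(\eta)=\cosh(\nu\eta)/\sinh\eta$ decreases on $]0,\infty[$. At the two lower corners, the polar part $-S/(\theta\mp\frac\pi2)$ has positive imaginary part in the rectangle, and the regular part is real on the real axis. By the minimum principle,
\begin{equation}
\boxed{\Im Y>0\quad\text{in the rectangle}}
\end{equation}
On the imaginary axis, this says that $\varrho>0$ on $]a,b[$. By the Cauchy-Riemann equations, it also implies that $Y$ increases along the bottom side and decreases along the top side. Since $Y$ is odd and periodic, $Y(0)=Y(iL/2)=0$. Therefore $\varrho$ vanishes at $a$ and $b$, $Y\geq0$ for $z>b$, and $Y\leq0$ for $0<z<a$. By Lemma~\ref{lem:recipe}, Eqn~\eqref{eq:images} defines a stable equilibrium for every $L>0$.

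\subsubsection{Parametric solution}

With $w=\frac\pi2-\theta$ as before,
\[
\begin{aligned}
Cz-\Omega&=\sum_{j\in\mathbb{Z}}\big[iC\,A(jL-iw)+S\,B(jL-iw)\big],\\
z&=\frac1w+z_1w+O(w^3)
\end{aligned}
\]
We expand at $w=0$, using that $A$ is odd and $B$ is even, and substitute $w=1/z+z_1/z^3+\cdots$. Comparison with Eqn~\eqref{eq:expansion} gives
\begin{equation}
(m_0,m_1,m_2)=(C\delta_2,\ S\delta_3,\ C\delta_4)
\end{equation}
and Eqn~\eqref{eq:recipe} turns into Eqn~\eqref{eq:paramI}.

\subsection{Distribution of the purity}

The map $L\mapsto s$ is continuous. It is also injective. Indeed, by uniqueness of the minimizer, $s$ determines the density, hence $a/b$, hence the conformal modulus of the cut sphere, hence $L$.

When $L\to\infty$, only the terms $j=0$ survive in Eqn~\eqref{eq:deltas}, so $(m_0,m_1,m_2)\to m^f$. Thus $s$ and $t_2$ tend to their values at $s_1$ in regime {\bf II}. When $L\to0$, the Riemann sums $L\,z(i\eta)$ tend to $\int_{\mathbb{R}}\dd\eta/\cosh\eta=\pi$ uniformly in $\eta$. Thus $a/b\to1$, the rescaled support shrinks to the point $1$, and $s\to1$. This proves the first claim of Theorem~\ref{th:I}.

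We now have a stable equilibrium for each $s\in\,]1,s_1]$, and $t_2(s)$ is continuous. Eqn~\eqref{eq:shortcut} gives $E[\rho_s]-E[\rho_{\bs}]=\Phi_I(s)$. With Eqns~\eqref{eq:saddle} and \eqref{eq:norm}, this completes the proof of Theorem~\ref{th:main}.

\subsection{Limit $s\to1$}

Multiply the equation $U'(x)=0$ by $(x-1)\rho_s(x)$, integrate, and symmetrize the double integrals. Since $x+y-2$ has zero mean,
\[
t_2\,(s-1)=1+\frac n4\iint\frac{(x+y-2)^2}{x+y}\,\rho_s(x)\rho_s(y)\,\dd x\,\dd y=1+O(s-1)
\]
The last step holds because the support shrinks to $1$. So $t_2=(s-1)^{-1}+O(1)$, and Eqn~\eqref{eq:PhiI} gives $\Phi_I(s)=-\frac12\ln(s-1)+O(1)$.

\subsection{Transition {\bf I}-{\bf II}}

Let $q=e^{-L}\to0$ and $c=\min(2\mu,1+\nu)>1$. For large $\eta$, up to $O(e^{-(1+\nu)\eta})$, we have $A(\eta)=e^{-\mu\eta}-2e^{-\eta}$ and $B(\eta)=e^{-\mu\eta}$, and likewise for the derivatives. Moreover $z_1=\frac16+4q+O(q^2)$. The terms $|j|\geq2$ in Eqn~\eqref{eq:deltas} are $O(q^{2\mu})$, and the terms $j=0,\pm1$ give
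\begin{equation}\label{eq:nearest}
\boxed{(m_0,m_1,m_2)=m^f-2q^\mu\,m^g+2Cq\,(2,0,\nu^2)+O(q^c)}
\end{equation}

The leading correction fixes the distance to the critical point. By Eqns~\eqref{eq:recipe} and \eqref{eq:mfmg},
\begin{equation}\label{eq:dist}
\frac{s_1-s}{s_1}\sim2q^\mu\Big(\frac{m^g_0}{m^f_0}+\frac{m^g_2}{m^f_2}-\frac{2m^g_1}{m^f_1}\Big)=\Lambda\,q^\mu
\end{equation}
However, it creates no singularity. Let $t_2^{II}(s)=-2\Phi_{II}'(s)$ be the function defined by Eqn~\eqref{eq:paramII}, which is analytic near $s_1$. The relation $t_2=t_2^{II}(s)$ is an algebraic identity, valid whatever the sign of $\beta$. It therefore holds exactly for the vector $m^f-2q^\mu m^g$.

The difference between the two regimes comes from the term of order $q$. It increases $\ln m_0$ by $8q/\nu^2$ and $\ln m_2$ by $48q/(4-\nu^2)$. Hence it changes $\ln t_2$ by $-24q/\nu^2$, and $\ln s$ by $8q/\nu^2+48q/(4-\nu^2)$. At $r=r_1$, Eqn~\eqref{eq:paramII} gives
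\[
\frac{\dd\ln t_2^{II}}{\dd\ln s}=-\frac{3-r_1}{1-r_1}=-\frac{3(2+\nu)}{2-\nu},\qquad s_1\,t_2^{II}(s_1)=\frac{\kappa(4-\nu^2)}{3\nu^2}
\]
Consequently,
\begin{equation}\label{eq:dt2}
\ln\frac{t_2(s)}{t_2^{II}(s)}\sim\Big[\frac{3(2+\nu)}{2-\nu}\Big(\frac{8}{\nu^2}+\frac{48}{4-\nu^2}\Big)-\frac{24}{\nu^2}\Big]q=\frac{96\,(1+\nu)}{\nu(2-\nu)^2}\,q
\end{equation}
We insert this in $\Phi_I(s)-\Phi_{II}(s)=\frac12\int_s^{s_1}(t_2-t_2^{II})\,\dd u$ and use Eqn~\eqref{eq:dist}:
\[
\begin{aligned}
\Phi_I(s)-\Phi_{II}(s)&\sim\frac{\kappa(4-\nu^2)}{6\nu^2}\cdot\frac{96\,(1+\nu)}{\nu(2-\nu)^2}\cdot\frac{\mu\Lambda}{1+\mu}\,q^{1+\mu}\\
&=\frac{64\,\kappa\mu^2}{\nu^5(1+\mu)}\,q^{1+\mu}
\end{aligned}
\]
This is Eqn~\eqref{eq:transition}.

All these functions are holomorphic in $L$ for large $\Re L$, with the same error bounds. By Cauchy's estimates, Eqns~\eqref{eq:dist} and \eqref{eq:dt2} may be differentiated in $L$, and hence Eqn~\eqref{eq:transition} may be differentiated in $s$. Since $2<1+1/\mu<3$, the first two derivatives of $\Phi_I-\Phi_{II}$ vanish at $s_1$ and the third diverges. This completes the proof of Theorem~\ref{th:I}.

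\appendix

\section{Theta functions and the minimal energy}

To recover theta functions, let
\[
F(w)=\sum_{j\in\mathbb{Z}}\frac{e^{i\nu(w+ijL)}}{\sin(w+ijL)}
\]
so that $\Omega=\frac12[e^{i\pi\nu/2}F(w)-e^{-i\pi\nu/2}F(-w)]$ in regime {\bf I}. The function $F$ has period $iL$, is multiplied by $e^{-i\pi\mu}$ under $w\to w+\pi$, and has one simple pole per cell, with residue $1$ at $0$. By Liouville's theorem,
\[
F(w)=\frac iL\,\frac{\vartheta_1'(0|\tau)\,\vartheta_1\big(\frac{iw}{L}+\frac\mu2\big|\tau\big)}{\vartheta_1\big(\frac\mu2\big|\tau\big)\,\vartheta_1\big(\frac{iw}{L}\big|\tau\big)},\qquad\tau=\frac{i\pi}{L}
\]
This $\tau$ is the modular parameter of \cite{BN}, and our $q$ is their $q'$.

In \cite{BN} the rate function is expressed through the three multipliers. Integrating $U=0$ against $\rho_s$, and writing $U(b)=0$ at the right end $b$ of the rescaled support, we obtain that expression:
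\[
\begin{aligned}
\Phi_I(s)&=-\frac{t_0}{2}-\frac{t_1}{2}-\frac{t_2s}{4}-E[\rho_{\bs}],\\
t_0&=-t_1b-\frac{t_2b^2}{2}+\int\big[2\ln(b-x)-n\ln(b+x)\big]\rho_s(x)\,\dd x
\end{aligned}
\]
At $\bs$ we have $t_0=2\kappa\int\rho_{\bs}\ln x\,\dd x$, $t_1=\kappa$ and $t_2=0$, so that $E[\rho_{\bs}]=-\kappa\big(\frac12+\int\rho_{\bs}\ln x\,\dd x\big)$. After an integration by parts in $\eta$, Eqn~\eqref{eq:rhoII} leads to a beta integral:
\[
\int x^k\rho_{\bs}(x)\,\dd x=\frac{(2\bb)^k}{\Gamma(k+2)}\,\frac{\Gamma\big(\frac{k+1+\mu}{2}\big)\Gamma\big(\frac{k+1-\mu}{2}\big)}{\Gamma\big(\frac{1+\mu}{2}\big)\Gamma\big(\frac{1-\mu}{2}\big)}
\]
Differentiating at $k=0$, with $\psi=\Gamma'/\Gamma$,
\[
E[\rho_{\bs}]=-\kappa\Big[\ln(2\bb)+\tfrac12\psi\big(\tfrac{1+\mu}{2}\big)+\tfrac12\psi\big(\tfrac{1-\mu}{2}\big)-\psi(1)-\tfrac12\Big]
\]
For $n=1$ this equals $\frac14+\frac12\ln2$, the constant found in \cite{BN}.

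\end{document}
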